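# When Does a Recommender System Learn the Users It Influences? The Critical Level of Exploitation

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a linear bandit recommender that combines least squares estimation with a softmax policy, while its users' preferences drift towards the recommended items. Lankireddy, Nair and Manjunath introduced this model and showed that its state approaches a chain recurrent set of an ordinary differential equation (ODE). That result leaves open whether the preferences settle and whether the recommender learns them. We determine, up to a universal constant factor, how much exploitation is compatible with guaranteed learning.

Let $a$ be the softmax parameter and $\rho$ the adaptation rate of the user relative to the algorithm, and let the item attributes lie in the unit ball. If $a\le 1+1/\rho$, the estimate and the preference converge almost surely to a common limit. This holds for any number of items in any dimension, even when there are several equilibria. If $a\ge C_*(1+1/\rho)$, where $C_*$ is universal, there is a catalog of items in dimension at most three for which, with positive probability, the preference never settles and is never learned. Both results extend to several users with linearly independent attributes.

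# 1 Introduction

## 1.1 Background and Motivation

A recommender system (RS) usually fits a fixed preference vector to past ratings. If recommendations change the user, then the RS is fitting a target that it is also moving. Lankireddy, Nair and Manjunath [1] model this loop and analyze it by stochastic approximation.

Their convergence theorems [1, Theorems 3.1 and 4.1] place the limit set of the process in a connected internally chain recurrent set of an ODE. They then study the equilibria of that ODE. With one user, the estimate equals the preference at every equilibrium, and the equilibrium is unique if $a<2/\|W\|^2$, where $W$ is the matrix of item attributes [1, Theorems 3.2 and 3.3]. With several users, they give two conditions for the existence of equilibria at which all estimates are correct [1, Theorem 4.3].

A chain recurrent set need not contain an equilibrium. These results therefore do not show that the RS learns, even when the equilibrium is unique.

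## 1.2 Research objectives

Our objective is to replace convergence to a chain recurrent set by convergence to a point, and to find how far this is possible. Let $a^*(\rho)$ be the supremum of the numbers $a_0$ such that, for every $a\le a_0$ and every catalog in the unit ball, the estimation error tends to zero almost surely. Theorems 3.2 and 4.5 give
$$
1+\frac1\rho\ \le\ a^*(\rho)\ \le\ C_*\Big(1+\frac1\rho\Big)\qquad\text{for every }\rho>0 .
$$
The constant $C_*$ is universal, but we do not compute it.

## 1.3 Literature Review

**Interactions between RS and users.** Rossi et al. [2], Dean and Morgenstern [3] and Lin et al. [4] study polarization under other recommendation and preference rules. Wei et al. [5] couple a similar preference drift to a generative model. They obtain global convergence when the joint update is a contraction.

**Softmax learning.** Bravo [6] studies logit choice with sample-average payoff estimates in games. He proves almost sure convergence under a contraction condition and gives games where convergence is lost. Guo and Xu [7] prove convergence of Boltzmann policies in misspecified contextual bandits at high temperature. T. Wang [8] sharpens the uniqueness threshold for logit fixed points. Our range $a\le1+1/\rho$ includes models with several stable equilibria, which a contraction argument cannot cover.

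**Borrowed tools.** Our Lyapunov function contains the entropy-penalized potential used for stochastic fictitious play [9] and the weighted error used for recursive least squares [10]. The new steps are to measure that error from the time-averaged preference and to control the resulting cross terms without constants that depend on the catalog. We also use the ODE method and the attainability argument of Benaïm [11], a formula for least squares solutions [12], an absorbing set argument of Hutson [13], and a finiteness theorem of H. Wang [14]. The counterexamples use negative damping at small amplitude, as in the van der Pol oscillator.

## 1.4 Outline

- Chapter 2 describes the model and its asymptotic ODE.
- Chapter 3 proves that the RS learns below the threshold.
- Chapter 4 constructs catalogs on which it fails above the threshold.
- Chapter 5 treats multiple users, and Chapter 6 concludes.

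# 2 Model of Interaction and Its Asymptotic ODE

This chapter recalls the single-user model of [1] and prepares the stochastic approximation tools.

## 2.1 Model Description

A *catalog* is a matrix $W=[w_1\cdots w_K]\in\mathbb R^{d\times K}$ of rank $d$. Put $B=\max_k\|w_k\|$, and fix $a,\lambda>0$, $\psi_1\in\mathbb R^d$ and $\theta_1=0$. Given the history $\mathcal F_t$, the RS recommends item $A_t=k$ with probability
$$
\pi_k(\theta_t)=\frac{\exp(aw_k^\top\theta_t)}{\sum_j\exp(aw_j^\top\theta_t)} .
$$
It receives the reward $R_t=w_{A_t}^\top\psi_t+\epsilon_t$. The $\epsilon_t$ are identically distributed with zero mean and finite variance, and $\epsilon_t$ is independent of $(\mathcal F_t,A_t)$. The algorithm state and the user preference are updated by
$$
\theta_{t+1}=\arg\min_\theta\ \lambda\|W^\top\theta\|^2+\sum_{s\le t}(R_s-w_{A_s}^\top\theta)^2,\qquad
\psi_{t+1}=\psi_t+\beta_t(w_{A_t}-\psi_t).
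$$
The sensitivities $\beta_t>0$ are deterministic, with $t\beta_t\to\rho\in(0,\infty)$. Since eventually $\beta_t\le1$, the sequence $\psi_t$ has a deterministic bound.

## 2.2 Obtaining the Asymptotic ODE

Let $N_t^k$ count the recommendations of item $k$ before time $t$, and let $n_t=K\lambda+t-1$. Define
$$
q_t^k=\frac{\lambda+N_t^k}{n_t},\qquad
\bar R_t^k=\frac{\sum_{s<t}[A_s=k]R_s}{\lambda+N_t^k},\qquad
b_t=\frac1{n_t}\sum_{s<t}w_{A_s}R_s .
$$
With $S(q)=W\operatorname{diag}(q)W^\top$, the normal equations read $S(q_t)\theta_t=b_t=W\operatorname{diag}(q_t)\bar R_t$. The matrix $S(q)$ can be singular on the boundary of the simplex, so we first keep $q_t$ away from it.

**Lemma 2.1.** *Almost surely, $\sup_t\|\theta_t\|<\infty$ and $\inf_{t,k}q_t^k>0$.*

*Proof.* Cramer's rule and the Cauchy–Binet formula give, as in [12],
$$
\theta_t=\sum_I\alpha_{I,t}\,W_I^{-\top}\bar R_{t,I},\qquad
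\alpha_{I,t}=\frac{\det(W_I)^2\prod_{k\in I}q_t^k}{\det S(q_t)},\qquad \sum_I\alpha_{I,t}=1. \tag{2.1}
$$
Here $I$ ranges over the sets of $d$ linearly independent columns.

The martingale $\sum_s[A_s=k]\epsilon_s/(\lambda+N_{s+1}^k)$ is bounded in $L^2$. If item $k$ is recommended infinitely often, Kronecker's lemma shows that the noise in $\bar R_t^k$ tends to zero. Otherwise $\bar R_t^k$ is eventually constant. Thus $\bar R_t$ is bounded, and so is $\theta_t$ by (2.1).

It follows that $\inf_t\pi_k(\theta_t)>0$. The martingale law of large numbers then gives $\liminf_t q_t^k>0$. ∎

The state $Y_t=(q_t,b_t,\psi_t)$ satisfies
$$
Y_{t+1}=Y_t+\frac1{n_{t+1}}\big(F(Y_t)+M_{t+1}+o(1)\big), \tag{2.2}
$$
where $F=\big(\pi-q,\ S(\pi)\psi-b,\ \rho(W\pi-\psi)\big)$ and $\pi=\pi(S(q)^{-1}b)$. The $M_{t+1}$ are martingale differences with uniformly bounded conditional second moments. The $o(1)$ term is bounded by a deterministic null sequence.

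Write $S=S(q)$ and $\Sigma=S(\pi(\theta))$. In the coordinates $(\theta,q,\psi)$, the ODE $\dot Y=F(Y)$ is that of [1]:
$$
S\dot\theta=\Sigma(\psi-\theta),\qquad \dot q=\pi(\theta)-q,\qquad \dot\psi=\rho\,(W\pi(\theta)-\psi). \tag{2.3}
$$
Here $q$ ranges over the open simplex. We interpolate $Y_t$ linearly at the ODE times $\tau(t)=\sum_{s<t}1/n_{s+1}$.

**Lemma 2.2** (ODE method; [11, Proposition 4.1, Theorem 5.7, Proposition 6.4]). *Suppose that a sequence satisfies (2.2) with $F$ smooth, that it stays in a compact subset of the domain of $F$, and that $\sum_t M_{t+1}/n_{t+1}$ converges.*

1. *Its limit set $\mathcal L$ is compact, connected and invariant. On windows of fixed length, the interpolated path is asymptotically uniformly close to orbit segments in $\mathcal L$.*
2. *Let $\mathcal L_0\subset\mathcal L$ be compact and invariant. If a continuous function on $\mathcal L$ takes finitely many values on $\mathcal L_0$ and strictly decreases along all other orbits, then $\mathcal L=\mathcal L_0$.*

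The hypotheses hold almost surely, by Lemma 2.1 and martingale convergence.

## 2.3 Analyzing the equilibria

The equilibria of (2.3) are the points $(y,\pi(y),y)$ with $y$ in
$$
\mathcal Y=\{y:\ y=W\pi(y)\}.
$$
This set is compact, and it is nonempty by Brouwer's theorem. It is the critical set of a Gaussian mixture [1], so the next lemma is a theorem of H. Wang [14]. We recall the argument, following [15].

**Lemma 2.3.** *The set $\mathcal Y$ is finite.*

*Proof.* Otherwise, by curve selection, this compact analytic set contains a nonconstant analytic curve $y(s)$. Put $h_k=aw_k^\top y(s)$, and let $n\ge1$ be the dimension of their $\mathbb Q$-span modulo constants. Ax's theorem [16] states that $\mathbb R(h_1,\dots,h_K,e^{h_1},\dots,e^{h_K})$ has transcendence degree at least $n+1$. But $y=W\pi(y)$ makes each $h_k$ a rational function of the $e^{h_j}$, and these generate a field of transcendence degree at most $n$. ∎

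## 2.4 Summary

The process follows the ODE (2.3), which has finitely many equilibria. It therefore converges whenever its limit set consists of equilibria.

# 3 Learning Below the Threshold

We first construct a Lyapunov function and then deduce almost sure convergence.

## 3.1 Obtaining a Lyapunov function

Least squares weights past preferences by matrices that change with the policy. We compare it with the unweighted average
$$
\chi_{t+1}=\chi_t+(\psi_t-\chi_t)/n_{t+1},\qquad\chi_1=0 .
$$
This bounded sequence adds the equation $\dot\chi=\psi-\chi$ to (2.3). Put
$$
\phi=Wq,\qquad \zeta=\psi-\chi,\qquad e=\theta-\chi,\qquad g=1+1/\rho .
$$
The vector $D=\rho(\phi-\chi)-\zeta$ satisfies $\dot D=-D$, so it vanishes on every compact invariant set. On such a set,
$$
\theta-\phi=e-\zeta/\rho,\qquad \dot\zeta=\rho(\dot\phi-\zeta). \tag{3.1}
$$
Since $\dot S=\Sigma-S$ and $\psi-\theta=\zeta-e$, we also have
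$$
\frac{d}{d\tau}\,e^\top Se=2e^\top(\Sigma-S)\zeta-e^\top(\Sigma+S)e. \tag{3.2}
$$
The indefinite term in (3.2) is proportional to $\pi-q$, which is the quantity that entropy dissipation controls. This suggests the function
$$
\mathcal V=\frac1a\sum_kq_k\log q_k-\frac12\|\phi\|^2+\frac g6\,e^\top Se+\frac g{2\rho}\|\zeta\|^2 .
$$

**Lemma 3.1.** *Let $B=1$ and $a\le g$. On any compact invariant set of the enlarged ODE, $\dot{\mathcal V}<0$ except at equilibria.*

*Proof.* Let $J=\sum_k(\pi_k-q_k)\log(\pi_k/q_k)$. The difference $\log\pi_k-aw_k^\top\theta$ does not depend on $k$. Hence the first two terms of $\mathcal V$ have derivative $-J/a+(\theta-\phi)^\top\dot\phi$. By (3.1) and (3.2),
$$
\dot{\mathcal V}=-\frac Ja+e^\top\dot\phi+\zeta^\top\dot\phi-g\|\zeta\|^2+\frac g3e^\top(\Sigma-S)\zeta-\frac g6e^\top(\Sigma+S)e. \tag{3.3}
$$

Write $\pi_k=p_k(1+s_k)$ and $q_k=p_k(1-s_k)$, and let $\langle\cdot\rangle$ denote the average under the probability vector $p$. Then $\langle s\rangle=0$ and $\sigma^2:=\langle s^2\rangle<1$. Put $x_k=w_k^\top e$ and $z_k=w_k^\top\zeta$, so that $|z_k|\le\|\zeta\|$.

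The terms of (3.3) that contain $e$ sum to
$$
\Big\langle 2s\big(1+\tfrac g3z\big)x-\tfrac g3x^2\Big\rangle
\le\frac3g\Big\langle s^2\big(1+\tfrac g3z\big)^2\Big\rangle
\le\frac{3\sigma^2}g+2\langle s^2z\rangle+\frac g3\sigma^2\|\zeta\|^2 .
$$
Moreover, $\zeta^\top\dot\phi=2\langle sz\rangle$. The Cauchy–Schwarz inequality and $\langle s\rangle=0$ give $\langle s(1+s)z\rangle\le\sigma\sqrt{1+\sigma^2}\,\|\zeta\|$. Therefore
$$
\begin{aligned}
\dot{\mathcal V}&\le-\frac Ja+\frac{3\sigma^2}g+2\sigma\sqrt{1+\sigma^2}\,\|\zeta\|-\frac g3(3-\sigma^2)\|\zeta\|^2\\
&\le-\frac Ja+\frac1g\cdot\frac{12\sigma^2}{3-\sigma^2},
\end{aligned}
$$
where the last step maximizes over $\|\zeta\|$.

If $\sigma>0$, Jensen's inequality and $2j+1\le3^j$ give
$$
J=4\langle s\operatorname{artanh}s\rangle\ge4\sum_{j\ge0}\frac{\sigma^{2j+2}}{2j+1}>4\sum_{j\ge0}\frac{\sigma^{2j+2}}{3^j}=\frac{12\sigma^2}{3-\sigma^2},
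$$
so $\dot{\mathcal V}<0$. If $\sigma=0$, then $q=\pi$ and (3.3) equals $-g\|\zeta\|^2-\frac g3e^\top Se$. This vanishes only if $\theta=\chi=\psi=\phi$, which is an equilibrium. ∎

## 3.2 Long term behavior of the estimate and the preference

**Theorem 3.2.** *Suppose that $aB^2\le1+1/\rho$, or that $d=1$. Then, almost surely, there is a point $y\in\mathcal Y$ such that*
$$
\theta_t\to y,\qquad\psi_t\to y,\qquad q_t\to\pi(y).
$$

*Proof.* Suppose first that $aB^2\le1+1/\rho$. Dividing $w_k,\theta,\psi,\chi$ by $B$ and replacing $a$ by $aB^2$ preserves the ODE, so we may take $B=1$. By Lemmas 2.2, 2.3 and 3.1, the limit set of the enlarged process consists of equilibria. It is finite and connected, hence a point.

Now let $d=1$, and put $m(\theta)=W\pi(\theta)$. If all items coincide, then $\psi=w_1$ and $\dot\theta=w_1-\theta$ on the limit set, which proves the claim. Otherwise $m'>0$, and
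$$
\frac d{d\tau}\Big(\frac{\psi^2}2-\psi m(\theta)+\int_0^\theta s\,m'(s)\,ds\Big)
=-\rho(m-\psi)^2-m'\,\frac\Sigma S\,(\psi-\theta)^2 .
$$
Lemmas 2.2 and 2.3 give $\theta=\psi=y$ on the limit set, for a single $y\in\mathcal Y$. Invariance then gives $q=\pi(y)$. ∎

**The condition does not depend on the size of the catalog.** For unit vectors, the uniqueness bound $2/\|W\|^2$ of [1] is at most $2d/K$. Theorem 3.2 covers that whole range when $\rho\le1$ or $\|W\|^2\ge2B^2$. It also proves convergence for the first example simulated in [1], where $B=1$, $a=3$ and $\rho=1/2$.

**The theorem allows polarization.** Linearize (2.3) at an equilibrium $y$. The eigenvalues are $-1$ and the roots $s$ of $(s+1)(s+\rho)=\rho\alpha$, where $\alpha$ ranges over the eigenvalues of $a\operatorname{Cov}_{\pi(y)}(w)$. For the items $\pm1$ and $a>1$, the equation $y=\tanh(ay)$ thus gives two stable equilibria and an unstable one at zero. In particular, the assertion in [1, Theorem 3.2] that every equilibrium is stable needs a hypothesis such as $a\operatorname{Cov}_{\pi(y)}(w)\prec I$. We do not use that assertion.

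## 3.3 Summary

The RS learns whenever $aB^2\le1+1/\rho$. Slower users permit more exploitation.

# 4 Failure of Learning Above the Threshold

Section 4.1 reduces failure of learning to a property of the ODE. Section 4.2 establishes this property for two auxiliary oscillators, and Section 4.3 builds catalogs whose ODEs approximate them.

## 4.1 From the ODE to the random process

A nonempty compact set $\mathcal K$ is a *trap* if, for some $T>0$, every solution starting in $\mathcal K$ exists on $[0,T]$ and lies in the interior of $\mathcal K$ at time $T$.

By Gronwall's inequality, this property survives any uniformly small perturbation of a locally Lipschitz vector field, including a time-dependent one. The perturbation need only be small on a compact neighborhood of these orbit segments. The property of containing no equilibrium survives as well.

**Lemma 4.1.** *Suppose that (2.3) has a trap without equilibria. Then, with positive probability, neither $\theta_t$ nor $\psi_t$ converges, and*
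$$
\liminf_{t\to\infty}\frac1t\sum_{s\le t}\|\theta_s-\psi_s\|^2>0. \tag{4.1}
$$

*Proof.* **Reaching the trap.** Let $Y^*$ be a solution starting in $\mathcal K$. The points $Y^*(jT)$, $j\ge1$, lie in a compact subset of the interior of $\mathcal K$. Consider the law $P^*$ under which the items $A_t$ are drawn independently from $\pi(\theta^*(\tau(t)))$, with the noise unchanged. On each $\mathcal F_t$, this law is equivalent to the true law $P$.

Under $P^*$, consider in turn the $q$, $\psi$ and $b$ components of $Y_t-Y^*(\tau(t))$. Each satisfies a recursion
$$
\Delta_{t+1}=\Delta_t+n_{t+1}^{-1}\big(-c\Delta_t+M_{t+1}+o(1)\big),\qquad c\in\{1,\rho\},
$$
with $\sum_t M_{t+1}/n_{t+1}$ convergent. Each therefore tends to zero almost surely. Hence $P(Y_t\in\mathcal K)>0$ for arbitrarily large $t$.

**Staying in the trap.** Doob's inequality gives, for every $\varepsilon>0$,
$$
P\Big(\sup_{t'\ge t}\Big\|\sum_{s=t}^{t'}\frac{M_{s+1}}{n_{s+1}}\Big\|>\varepsilon\ \Big|\ \mathcal F_t\Big)\le\frac{C}{t\varepsilon^2}.
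$$
Take $\varepsilon$ small and then $t$ large. Outside this event, Gronwall's inequality shows that whenever the interpolated path is in $\mathcal K$, it is there again $T$ units later. So, with positive probability, it is in $\mathcal K$ at all times $\tau(t)+jT$. Every limit point then lies on an orbit starting in $\mathcal K$, and $\mathcal L$ contains no equilibrium.

**Consequences.** Suppose that $\theta=\psi$ on an orbit segment in $\mathcal L$. By analyticity this holds on the whole orbit. Then $\theta$ and $\psi$ are constant and $q\to\pi(\theta)$, so $\mathcal L$ contains an equilibrium, a contradiction.

Thus $\int_0^1\|\theta-\psi\|^2d\tau$ has a positive minimum over orbits in $\mathcal L$. Since $\tau(t)-\log t$ converges, Lemma 2.2(1) gives (4.1).

If $\theta_t$ converged, then $\dot\theta=0$ and hence $\theta=\psi$ on $\mathcal L$. If $\psi_t$ converged, then (3.2) with $\chi=\psi$ would make $(\theta-\psi)^\top S(\theta-\psi)$ decay exponentially on $\mathcal L$, with the same conclusion. Both are impossible. ∎

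## 4.2 Two oscillators

Both oscillators contain the equations
$$
\dot\ell=v,\qquad\dot v=(E-1-\kappa)v-\kappa\ell, \tag{4.2}
$$
where $\kappa>0$. The variable $\delta=\ell+v$ satisfies $\dot\delta=Ev-\kappa\delta$. In the RS, $\delta$ will measure the tilt of the current policy and $\ell$ the tilt of the recommendation history. The variable $E$ will be a prediction error common to all items. When it is large and positive, items recommended more often than in the past have their estimates raised fastest, and the damping becomes negative.

The energy $H=\kappa\ell^2+v^2$ satisfies $\dot H=2(E-1-\kappa)v^2$. For bounded $E$ and $H>0$, we use three facts.

- **(F1)** If $\limsup E<1+\kappa$, then $H\to0$.
- **(F2)** If $\liminf E>1+\kappa$, then $H\to\infty$.
- **(F3)** If $H$ is bounded above and away from zero, then $v$ has arbitrarily late zeros. They are simple, and $\ell$ alternates in sign on them.

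To check these, note that if $v\to0$ and $\ell$ converges, then (4.2) forces $\ell\to0$. In (F1) and (F2), $H$ is eventually monotone. If it is bounded, then $\int v^2<\infty$, so $v\to0$ and $H\to0$. In (F3), an eventually monotone $\ell$ would likewise give $H\to0$, and $\dot v=-\kappa\ell\ne0$ at each zero of $v$.

Each oscillator depends on a parameter $X$. We call it *permanent* on $[X_0,X_1]$ if one compact subset of $\{H>0\}$ meets every forward orbit with $H>0$, for every $X\in[X_0,X_1]$. A *mean of $E$* is its integral against an invariant probability measure with compact support in $\{H>0\}$.

### 4.2.1 An oscillator for bounded $\rho$

Fix $\omega\ge1$. **Oscillator I** consists of (4.2) with $\kappa=1$ and
$$
\dot E=\omega\,(X+\gamma(\delta)-E),\qquad\gamma(\delta)=-M\min\{|\delta|,1\}. \tag{4.3}
$$

**Lemma 4.2.** *For large $M$ and $X_1=M-15$, there is $X_0\in(2,X_1)$ such that Oscillator I is permanent on $[X_0,X_1]$. Every mean of $E$ is positive at $X_0$ and negative at $X_1$.*

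*Proof.* **Part 1: permanence.** Let $X\in[2,M-15]$. Eventually $|E|\le M$. Suppose that an orbit then stays in $\{H\ge h_1\}$, with $h_1$ large.

The derivative of $\delta/\sqrt H$ is Lipschitz in time, with a constant depending only on $M$ and $\omega$. When $|\delta|\le1$, it equals $Ev/\sqrt H+O(h_1^{-1/2})$, and $|v|/\sqrt H=2^{-1/2}+O(h_1^{-1/2})$. Its modulus is thus at least $1/2$ whenever $E\ge1$ and $|\delta|\le1$. Such times therefore have measure $O(h_1^{-1/2})$ in each unit interval.

At all other times with $E\ge1$, we have $\dot E\le-E$. Hence $\limsup E\le1+O(h_1^{-1/2})<2$, contradicting (F1).

If $X\ge X_0>2$, an orbit staying in $\{0<H\le h_0\}$ with $h_0$ small has $\liminf E>2$, contradicting (F2). So every orbit with $H>0$ meets $\{h_0\le H\le h_1,\ |E|\le M\}$.

**Part 2: the lower endpoint.** We use the following fact [13]:

> **(A)** If every forward orbit of a semiflow on a locally compact metric space meets a fixed compact set, then one compact set absorbs every compact set.

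Indeed, let $O$ be a relatively compact open neighborhood of the fixed set. By compactness, there is $T$ such that each point of $\bar O$ is in $O$ at some time in $[1,T]$. The orbit segments of length $T$ starting in $\bar O$ form the absorbing set.

Apply (A) on $\mathbb R^3\times[2,M-15]$, with $\dot X=0$. By Part 1, all compact invariant sets lie in one compact set. On them $E\le X$.

Let $\nu$ be a weak limit of compactly supported invariant measures as $X\downarrow2$. It is invariant for $X=2$, and $\int\dot H\,d\nu=0$ gives $(2-E)v^2=0$ on its support. On an orbit in the support with $H>0$, the zeros of $v$ are isolated. This gives $E\equiv2$, then $\delta\equiv0$, then $v\equiv0$, a contradiction. So $H=0$ and $E=2$ on the support. All means are therefore positive for $X_0$ close to $2$.

**Part 3: the upper endpoint.** Take an orbit in a compact invariant subset of $\{H>0\}$ at $X=M-15$. Then
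$$
\dot E=\omega\big(M(1-|\delta|)_+-15-E\big),\qquad-15\le E\le M-15 .
$$
Constants $C$ below depend only on $\omega$. The ratios $r=v/\ell$ and $\sigma=\ell/v$ satisfy
$$
\dot r=Er-(1+r)^2,\qquad\dot\sigma=(1+\sigma)^2-E\sigma,\qquad\frac d{d\tau}\log|v|=E-2-\sigma. \tag{4.4}
$$
Also $\delta=(1+r)\ell$. We need one observation.

> **(B)** If $E\le5$ and $1/2\le r<\infty$ at some time, then $r>-1/2$ for as long afterwards as $|\delta|\ge1$.

Indeed, $E+15$ decays at rate at least one, so $E\le0$ within time $1/3$. Whenever $Er\ge0$, the quantity $1/(1+r)$ grows at rate at most one. Thus $r\ge0$ when $E$ first is nonpositive, and $r$ needs at least one more unit of time to reach $-1/2$. By then $E<-9$, so $\dot r>0$ at $r=-1/2$. This proves (B).

*A first zero of $\delta$.* Between consecutive zeros of $\ell$, the ratio $r$ runs from $+\infty$ to $-\infty$, and it crosses $0$ only downwards. Let $\tau''$ be the first time with $r=-1/2$, and $\tau'$ the last earlier time with $r=1/2$. Then $\dot r(\tau')\le0$, so $E(\tau')\le9/2$.

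By (B), there is a last time $\tau_*\in[\tau',\tau'']$ with $|\delta|\le1$. At that time $|\ell|\le2$. On $[\tau_*,\tau'']$, we have $r\le1/2$ throughout, $E\le0$ after $\log M$ units of time, and $r\le0$ one unit later. Hence $|\ell|\le4\sqrt M$ from $\tau_*$ until the next zero of $\ell$. This interval contains a time with $r=-1$, that is, with $\delta=0$.

We now follow an *excursion* from any time, called $0$, at which $\delta=0$ and $A:=|\ell|=|v|\le4\sqrt M$.

*Growth.* Let $\tau_1$ be the first time with $|\delta|=1/2$. It is finite by (F2). On $[0,\tau_1]$ we have $\dot E\ge M/4$ whenever $E\le M^{1/5}$. If $E(\tau_1)<M^{1/5}$, then $\tau_1\le CM^{-4/5}$ and $|\dot\delta|\le CM^{7/10}$ on this interval, which is impossible for large $M$. Thus $E(\tau_1)\ge M^{1/5}$.

Let $\tau_0\le80/M$ be the first time with $E\ge5$. Before $\tau_0$ we have $|E|\le15$, so $\sigma(\tau_0)=-1+O(1/M)$ and $\log|v(\tau_0)|=\log A+O(1/M)$. Let $\tau_2$ be the first time after $\tau_1$ with $E=5$, which is finite by (F2).

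On $[\tau_0,\tau_2]$ we have $E\ge5$. By (4.4), $\sigma$ stays in $[-2,2]$, and
$$
\frac d{d\tau}\log|v|\ge E-4\ge\frac{E+1}6 .
$$
Also $|v(\tau_1)|\ge1/6$. The bound $\dot E\ge-\omega(E+15)$ gives $\tau_2-\tau_1\ge\omega^{-1}\log(M^{1/5}/20)$. Therefore $P:=\log|v(\tau_2)|\to\infty$ uniformly as $M\to\infty$, and
$$
\int_0^{\tau_2}(E+1)\,d\tau\le6(P-\log A)+C. \tag{4.5}
$$
Since $\dot\sigma\ge1$ when $\sigma\le0$, we have $\sigma\ge0$ on $[\tau_0+2,\tau_2]$. On $[\tau_2-1,\tau_2]$ we have $E\le20e^\omega$, so $\dot\sigma\ge1-C\sigma$. Thus $1/C\le\sigma(\tau_2)\le2$. At time $\tau_2$ it follows that $r\ge1/2$ and $|\delta|\ge|\ell|\ge e^P/C$.

*Return.* Let $\tau_3$ be the next time with $|\delta|=1$, which is finite by (F1). By (B), $|\ell|$ decays at rate at most $1/2$ on $[\tau_2,\tau_3]$, and $|\ell(\tau_3)|\le2$. So $\tau_3-\tau_2\ge2P-C$, and
$$
\int_{\tau_2}^{\tau_3}(E+1)\,d\tau\le20-14(\tau_3-\tau_2)\le-28P+C. \tag{4.6}
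$$
If $-15\le E\le0$ and $r\ge-1/20$, then $\dot r\le-(1+r)^2/10$. At $r=-1/20$, we have $\dot r<0$ for every $E\ge-15$. Hence $r(\tau_3)\le-1/20$ for large $M$, and $1\le|\ell(\tau_3)|\le2$.

*Completion.* Until the next zero $\tau_4$ of $\delta$, we have $-1\le r\le-1/20$. After a bounded time, therefore, $|\delta|\le|\ell|\le1/2$. Shortly afterwards $E\ge2$, and then $\dot r\le-1$. So $\tau_4-\tau_3\le C$, and both $|\ell|$ and $|v|$ lie in $[1/C,2]$ on this interval. The last identity in (4.4) gives $\int_{\tau_3}^{\tau_4}(E+1)\,d\tau\le C$.

A new excursion starts at $\tau_4$, with $1/C\le A\le2$. By (4.5) and (4.6), every excursion after the first has
$$
\int(E+1)\,d\tau\le-22P+C<0 .
$$
The ergodic theorem now shows that every mean of $E$ is at most $-1$. ∎

### 4.2.2 An oscillator for large $\rho$

For large $\rho$, the lag in (4.3) disappears, and we use another attribute to provide memory. **Oscillator II** consists of (4.2) with small $\kappa$ and
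$$
\begin{gathered}
\dot m=\xi+v^2,\qquad\dot\xi=(E-2)\xi-m+(E-1)v^2-2\kappa v\delta,\\
\eta=m+\xi,\qquad E=X+\gamma(\delta,\eta).
\end{gathered}\tag{4.7}
$$
Here $\gamma$ is a Lipschitz function, even in $\delta$, with values in $[-1/4,3/2]$, such that
$$
\gamma=\begin{cases}3/2&\text{if }|\delta|\le1,\ \text{ or if }|\delta|\le4\text{ and }|\eta|\ge1/20,\\[2pt]
-1/4&\text{if }|\delta|\ge5,\ \text{ or if }|\delta|\ge1+\kappa\text{ and }|\eta|\le1/40 .\end{cases}
$$

**Lemma 4.3.** *For small $\kappa$, Oscillator II is permanent on $[X_0,X_1]=[0,1/4]$. Every mean of $E$ is negative at $X_0$ and positive at $X_1$.*

*Proof.* **Part 1: permanence and the upper endpoint.** The damping $2-E$ lies in $[1/4,9/4]$. For a small absolute constant $c'>0$, the form $m^2+\xi^2+c'm\xi$ is therefore a strict Lyapunov function for the homogeneous part of (4.7), uniformly in $E$. So $\Omega=(m,\xi)$ satisfies, with absolute constants,
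$$
\|\Omega(\tau)\|\le Ce^{-c(\tau-\tau')}\|\Omega(\tau')\|+C\int_{\tau'}^\tau e^{-c(\tau-s)}\big(v^2+\kappa|v\delta|\big)\,ds. \tag{4.8}
$$

Next, $\max\{|\delta|,|\ell|/(1+\kappa)\}$ decays exponentially while it is at least $5$. If the first entry attains the maximum, then $E\in[-1/4,0]$ and $v\operatorname{sgn}\delta\ge-\kappa|\delta|$, so $\frac d{d\tau}|\delta|\le-\frac34\kappa|\delta|$. If the second does, use $\frac d{d\tau}|\ell|\le|\delta|-|\ell|$.

All variables are thus eventually bounded by an absolute constant. Near $H=0$ we have $E\ge3/2$, so (F2) gives permanence.

At $X=1/4$ we have $E\ge0$. A zero mean would give $E\equiv0$ on the support of the measure, contradicting (F1).

**Part 2: the lower endpoint.** Let $X=0$, and take an orbit in a compact invariant subset of $\{H>0\}$. On it $|\delta|\le5$, and all variables are bounded by an absolute constant. The terms $o(1)$ below are uniform as $\kappa\to0$.

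Let $0$ and $T$ be consecutive zeros of $v$. By symmetry, assume that $A:=\ell(0)>0$. Then $v<0$ on $(0,T)$ and $\ell(T)<0$.

*Slow phase.* Put $\tau_0=\log\log(1/\kappa)$. Gronwall's inequality gives $v=o(A)$ and $\ell=A(1+o(1))$ on $[0,\tau_0]$. So $\tau_0<T$, and $\Omega(\tau_0)=o(1)$ by (4.8). Let $\tau_1\le\tau_2<T$ be the first times from $\tau_0$ onwards with $\delta\le1+\kappa$ and $\delta\le1$, respectively.

On $[\tau_0,\tau_1)$, as long as $|\eta|\le1/40$, we have $E=-1/4$ and $\dot v=-\frac54v-\kappa\delta$. This keeps $v=o(1)$, and then $\Omega=o(1)$ by (4.8). So these relations hold on the whole interval. Integrating gives
$$
\int_{\tau_0}^{\tau_1}|v|\,d\tau\le o(1)+4\kappa(\tau_1-\tau_0).
$$
If $A\ge2$, the left side is at least $1-o(1)$, and hence $\tau_1-\tau_0\ge1/(5\kappa)$.

On $[\tau_1,\tau_2)$ we have $1\le\delta\le\ell\le1+o(1)$. So $v$, $\int|v|$ and $\Omega$ are all $o(1)$ there. Integrating $\kappa\delta=(E-1)v-\dot v$ gives $\tau_2-\tau_1=o(1/\kappa)$. Put $A'=\ell(\tau_2)$. Then $0<A'\le1+o(1)$, and $A'\ge1$ if $A\ge2$.

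*Fast phase.* Continue from $\tau_2$ with $E$ held at $3/2$. We will check that this gives the true solution. With $s=\tau-\tau_2$,
$$
\ell=c_-e^{\nu_-s}-c_+e^{\nu_+s},\qquad\nu_-=2\kappa+O(\kappa^2),\quad\nu_+=\tfrac12+O(\kappa).
$$
The initial conditions give $c_\pm>0$, $c_-=A'+o(1)$ and $\nu_+c_+>\nu_-c_-$. Thus $v<0$, and $\delta$ decreases until it equals $-4$ at some time $\tau_3$.

Until then, $\ell$ and $v$ are bounded, so $c_+e^{\nu_+s}\le C$ and $s\le3\log(C/(\kappa c_-))$. It follows that
$$
c_-\le c_-e^{\nu_-s}\le c_-^{1-9\kappa}(C/\kappa)^{9\kappa}=c_-+o(1).
$$
Consequently
$$
\ell=A'+2v+o(1),\qquad\delta=A'+3v+o(1).
$$

Since $\dot v=v/2+O(\kappa)$, the pair $(\frac45v^2,-\frac15v^2)$ solves the equations for $(m,\xi)$ up to an error $O(\kappa)$. Exponential stability gives $\eta=\frac35v^2+o(1)$. When $\delta\le-1$, this is at least $1/15-o(1)>1/20$. So $\gamma=3/2$ along the whole segment, which is therefore the true solution. At its end, $\ell=(A'-8)/3+o(1)\le-2$.

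*Last phase.* On $[\tau_3,T]$ we have $\delta\le\ell\le-2$, so $E>-1/4$ requires $|\eta|>1/40$. By (4.8), $\int|\eta|\le C+C\int|v|\le C$ over this interval. Such times therefore have bounded total length.

We have shown that $|\ell(T)|\ge2$, so $A\ge2$ on every later interval between zeros of $v$. Each such interval has length at least $1/(5\kappa)$. On it $E=-1/4$ outside a set of length $o(1/\kappa)$. Every mean of $E$ is therefore $-1/4+o(1)$. ∎

### 4.2.3 Letting the parameter adapt

In the RS, the common error $E$ is the derivative of a common estimate $x$, which must remain bounded. The opposite signs at $X_0$ and $X_1$ allow this.

**Lemma 4.4.** *Add the equation $\dot x=E$. Set $X=\varepsilon x$ in Oscillator I and $X=-\varepsilon x$ in Oscillator II. For small $\varepsilon>0$, each system has a trap without equilibria.*

*Proof.* First hold $X$ fixed. By permanence and (A), there is a compact set $\mathcal K'\subset\{H>0\}$ that is mapped into its interior at all large times $T$, uniformly in $X\in[X_0,X_1]$.

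At either endpoint and for large $T$, the integral $\int_0^TE\,d\tau$ has the sign of the means, for all initial points in $\mathcal K'$. Otherwise a limit of empirical measures would be invariant and would contradict Lemma 4.2 or 4.3.

Fix such a $T$, and let $\dot X=\pm\varepsilon E$. For small $\varepsilon$, the other variables still return to the interior of $\mathcal K'$. By continuity, $X$ moves strictly inwards from fixed neighborhoods of $X_0$ and $X_1$. Elsewhere it moves by $O(\varepsilon)$. So $\mathcal K'\times[X_0,X_1]$ is a trap. It has no equilibrium, because an equilibrium of (4.2) has $H=0$. ∎

## 4.3 Obtaining a catalog

Choose *types* $f_j\in\mathbb R^d$, a positive diagonal matrix $\Lambda$ and a vector $c$. Let the catalog contain $k_j$ copies of $a^{-1/2}\Lambda^{1/2}f_j$. Put
$$
z=(a\Lambda)^{1/2}\theta-c,\qquad u=(a\Lambda)^{1/2}\psi-c,\qquad\mu_j=k_je^{f_j^\top c}.
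$$
Let $q_j$ and $\pi_j$ now denote totals over type $j$. Then $\pi_j\propto\mu_je^{f_j^\top z}$, and (2.3) becomes
$$
\begin{gathered}
\Big(\sum_jq_jf_jf_j^\top\Big)\dot z=\Big(\sum_j\pi_jf_jf_j^\top\Big)(u-z),\qquad\dot q=\pi-q,\\
\dot u=\rho\,(U(z)-u),\qquad U(z)=\Lambda\sum_j\pi_j(z)f_j-c .
\end{gathered}\tag{4.9}
$$
Moreover,
$$
aB^2=\max_jf_j^\top\Lambda f_j. \tag{4.10}
$$

Only the ratios of the weights $\mu_j$ matter, and integers $k_j$ approximate any positive ratios. Differences between the frequencies of copies of one type decay as $e^{-\tau}$. Hence a trap without equilibria for (4.9), with arbitrary positive weights, yields one for (2.3) with a catalog satisfying (4.10).

**Theorem 4.5.** *There is a universal constant $C_*$ with the following property. For every $\rho>0$ and every $a\ge C_*(1+1/\rho)$, there is a catalog with $B\le1$ and $d\le3$ for which, with positive probability, neither $\theta_t$ nor $\psi_t$ converges and (4.1) holds. The same catalog works for every $\psi_1$, every $\lambda$, every noise law and every sequence with $t\beta_t\to\rho$.*

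*If $\rho$ is restricted to a bounded range, one can take $d=2$, with $C_*$ depending on that range.*

*Proof.* Fix $\rho_0\in[0,\infty]$. We construct a trap without equilibria for (4.9) for all $\rho\in(0,\infty)$ near $\rho_0$.

- If $\rho_0<\infty$, use Oscillator I with $\omega=1+\rho_0$, and take $d=2$ and $z=(x,\delta)$.
- If $\rho_0=\infty$, use Oscillator II, and take $d=3$ and $z=(x,\delta,\eta)$.

Fix $\varepsilon$ and the trap from Lemma 4.4, together with a compact neighborhood of its orbit segments. All approximations below are uniform on this neighborhood. Coordinates are numbered from $0$, and we put $E=u_0-x$ and $c=(\Lambda_0,0,\dots)$. When $d=2$, the third coordinate and the variables $\eta,m,\xi$ are omitted.

**Step 1: base types.** Take types $f_h=(1,h,h^2/2)$ of weight one. The nodes are $h=\pm\alpha$ if $d=2$, and $h=0,\pm\alpha$ if $d=3$. Parametrize their relative frequencies by $q_h\propto e^{h\ell+h^2m/2}$, and put $v=\delta-\ell$ and $\xi=\eta-m$.

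These types form a basis. With no other types present, (4.9) gives
$$
f_h^\top\dot z=\frac{\pi_h}{q_h}f_h^\top(u-z),\qquad\frac d{d\tau}\log q_h=\frac{\pi_h}{q_h}-1,\qquad\frac{\pi_h}{q_h}=c_\alpha e^{hv+h^2\xi/2}.
$$
The factor $c_\alpha$ does not depend on $h$ and tends to $1$ as $\alpha\to0$. The left sides of the first two equations are polynomials in $h$ of degree less than $d$, so they interpolate the right sides at the nodes. As $\alpha\to0$, the interpolants converge to Taylor polynomials, locally uniformly in all variables. The limiting equations are
$$
\begin{gathered}
\dot x=E,\qquad\dot\ell=v,\qquad\dot\delta=Ev+u_1-\delta,\\
\dot m=\xi+v^2,\qquad\dot\eta=E(\xi+v^2)+2v(u_1-\delta)+u_2-\eta .
\end{gathered}\tag{4.11}
$$
When $u_1=(1-\kappa)\delta$ and $u_2=0$, these are (4.2) and the differential equations in (4.7).

If $d=2$, take $\Lambda_1$ small. If $d=3$, then $\sum_h\pi_hh=\frac23\alpha^2\delta+O(\alpha^4)$, and we take $\Lambda_1=3(1-\kappa)/(2\alpha^2)$ and $\Lambda_2$ small. In both cases $U_1$ is as close as we like to $(1-\kappa)\delta$, and $U_2$ to $0$. Fix a small $\alpha$ and these entries of $\Lambda$.

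**Step 2: rare types.** Write $z=(x,z')$ and $f_h=(1,f_h')$, and put $\mathcal Z(z')=\sum_he^{f_h'^\top z'}$. Add finitely many types $(1+s_j,g_j)$ with weights $\hat\mu_j/L$. Then $U_0=(\Lambda_0/L)\,G$, where
$$
G(z):=L\sum_js_j\pi_j(z)\ \longrightarrow\ \frac1{\mathcal Z(z')}\sum_j\hat\mu_js_je^{s_jx+g_j^\top z'}\qquad(L\to\infty).
$$
We claim that, for any $A_0>0$, this limit can approximate $\gamma(z')+A_0x$.

By the Stone–Weierstrass theorem, approximate $\gamma\mathcal Z$ by a finite sum $\sum_j\hat c_je^{g_j^\top z'}$ with $\hat c_j\ne0$. Use types with $s_j=s\operatorname{sgn}\hat c_j$ and $\hat\mu_j=|\hat c_j|/s$. For each base node $h$, also add the two types $(1\pm s,f_h')$ with $\hat\mu=A_0/(2s^2)$. Together these last types contribute $A_0\sinh(sx)/s$. Taking $s$ small proves the claim.

Fix these types, with $A_0=\rho_0/(1+\rho_0)+\varepsilon$ if $\rho_0<\infty$, and $A_0=1-\varepsilon$ otherwise. Then take $L$ large. The rare types have $\pi_j=O(1/L)$. Since $\dot q_j=\pi_j-q_j$, each rare frequency has a closed interval of positive values of size $O(1/L)$ that is mapped into its interior. On these intervals, the rare types change the equations of Step 1, as well as $U_1$ and $U_2$, by $O(1/L)$.

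**Step 3: the case $\rho_0<\infty$.** Set $\Lambda_0=(1+1/\rho)L$. Since $U_1$ is small, a small interval of values of $u_1$ is mapped into its interior, for every $\rho>0$. Also,
$$
\dot E=(1+\rho)G(z)-\rho(x+E)-\dot x .
$$
For $\rho$ near $\rho_0$, this is as close as we like to $\omega(\gamma(\delta)+\varepsilon x-E)$. This is (4.3) with $X=\varepsilon x$.

**Step 4: the case $\rho_0=\infty$.** Set $\Lambda_0=L$. We have
$$
\frac d{d\tau}\big(u-U(z)\big)=-\rho\big(u-U(z)\big)-DU(z)\dot z .
$$
While $\|u-U(z)\|\le1$, the last term is bounded independently of $\rho$. For large $\rho$, any prescribed small ball of values of $u-U(z)$ is therefore mapped into its interior. On this ball, $E$ is close to $\gamma(\delta,\eta)-\varepsilon x$. This is (4.7) with $X=-\varepsilon x$.

**Step 5: conclusion.** In either case, the oscillator variables obey an arbitrarily small perturbation of the system in Lemma 4.4. The product of its trap with the intervals and balls above is thus a trap for (4.9) without equilibria.

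The types and $L$ were chosen independently of $\rho$. So (4.10) is at most $C(\rho_0)(1+1/\rho)$ on a neighborhood of $\rho_0$. Finitely many of these neighborhoods cover $[0,\infty]$, and we let $C_*$ be the largest of their constants. Then $a\ge C_*(1+1/\rho)$ gives $B\le1$, and Lemma 4.1 completes the proof. A bounded range of $\rho$ needs only finite $\rho_0$, where $d=2$. ∎

**The failure is robust.** Traps persist under small changes of $W$. Learning therefore fails on an open set of catalogs, which includes catalogs with distinct items.

**Two attributes are the minimum.** For each $\rho$, learning can fail with $d=2$. By Theorem 3.2, it cannot fail with $d=1$.

## 4.4 Summary

The chain recurrent sets in [1] can be free of equilibria. The range of $aB^2$ in Theorem 3.2 cannot be enlarged by more than a universal factor at any $\rho$.

# 5 Interaction with Multiple Users

We now turn to the two sufficient conditions of [1, Theorem 4.3] and prove a convergence result under each.

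## 5.1 Model Description

There are $N$ users, whose attributes form a matrix $V=[v_1\cdots v_N]\in\mathbb R^{p\times N}$ of rank $p$. At each time, user $n$ arrives with probability $\lambda_n>0$, independently of the past. The RS keeps a matrix $\Theta_t\in\mathbb R^{d\times p}$ and recommends according to $\pi(\theta_{n,t})$, where $\theta_{n,t}=\Theta_tv_n$.

The arriving user gives a reward and updates $\psi_{n,t}$ as in Section 2.1, and the other users do not move. The RS fits $\Theta$ by least squares with the penalty $\lambda\sum_{n,k}(w_k^\top\Theta v_n)^2$.

## 5.2 Conditions for learning all preferences

**Theorem 5.1.** *Let $N=p$, and fix a user $n$.*

1. *If $aB^2\le1+1/(\rho\lambda_n)$, then $\theta_{n,t}$ and $\psi_{n,t}$ converge almost surely to a common point of $\mathcal Y$.*
2. *If $a\ge C_*(1+1/(\rho\lambda_n))$, there is a catalog with $B\le1$ and $d\le3$ for which, with positive probability, neither sequence converges and their difference does not tend to zero.*

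*Proof.* Since $V$ is invertible, the vectors $\Theta v_n$ are free parameters, and the loss splits into $N$ single-user losses. Condition on the arrivals, and let $t_j$ be the $j$-th arrival time of user $n$. At these times the user follows the model of Section 2.1 with sensitivities $\beta_{t_j}$. Almost surely $j\beta_{t_j}\to\rho\lambda_n$, so Theorems 3.2 and 4.5 apply. ∎

The second condition of [1] is that the user attributes lie on a hyperplane, so that $h^\top v_n=1$ for all $n$ and some $h\in\mathbb R^p$. Here we use a contraction argument, in the spirit of [6]. Put
$$
\mathbf C=V\otimes W,\qquad\Gamma=\max_I\|\mathbf C^\top\mathbf C_I^{-\top}\|_{\infty\to\infty},
$$
where $I$ ranges over the sets of columns of $\mathbf C$ that form a basis.

**Theorem 5.2.** *Under the hyperplane condition, suppose that $aB^2\Gamma<1$. Then $\mathcal Y$ is a single point $y$, and almost surely $\theta_{n,t}\to y$ and $\psi_{n,t}\to y$ for every $n$.*

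*Proof.* Take any $y\in\mathcal Y$, and put $D=\max_n\limsup_t\|\psi_{n,t}-y\|$. The proof of Lemma 2.1 applies to user–item pairs. So each pair occurs infinitely often, and its average reward is asymptotically within $BD$ of $w_k^\top y$.

The parameter $\Theta=yh^\top$ fits the values $w_k^\top y$ exactly. Formula (2.1), applied to $\mathbf C$, therefore gives
$$
\limsup_t\max_{n,k}|w_k^\top(\theta_{n,t}-y)|\le\Gamma BD .
$$
The softmax with parameter $a$ is $a$-Lipschitz from $\ell^\infty$ to $\ell^1$. Hence $\limsup_t\|W\pi(\theta_{n,t})-y\|\le aB^2\Gamma D$.

The increment of $\psi_{n,t}$ is $\lambda_n\beta_t(W\pi(\theta_{n,t})-\psi_{n,t})$ plus the increment of a convergent martingale. Since $\sum_t\beta_t=\infty$, we get $D\le aB^2\Gamma D$, so $D=0$. This proves both limits. As $y$ was arbitrary, it also proves uniqueness. ∎

## 5.3 Summary

With linearly independent attributes, the most frequent user determines the order of the safe exploitation level. Under the hyperplane condition, enough exploration leads all users to one preference, and the RS learns it.

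# 6 Concluding Remarks

For items in the unit ball, the largest exploitation level that guarantees learning has order $1+1/\rho$. Up to $1+1/\rho$, the convergence to a chain recurrent set proved in [1] improves to almost sure convergence to a point with zero estimation error. Beyond a constant multiple of this level, that improvement is false.

Three questions remain. We have not determined the exact value of $a^*(\rho)$. Our counterexamples need very many items, and we do not know the smallest catalog on which learning fails. Finally, for $N>p$, our sufficient condition depends on $V$ and $W$ through $\Gamma$, and we do not claim that it is sharp.
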